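# Exponential Convergence Requires Oscillation: The Exact Trade-off Between Accuracy and Root Crossings in Noisy Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cheng and Xu (2026) derive the exponential convergence of the probabilistic bisection algorithm (PBA) from the fact that its queries cross the root linearly often. We determine how many crossings any algorithm needs when responses are flipped independently with a known probability $p\in(0,1/2)$. For an explicit concave function $R$, an algorithm that crosses $\eta n$ times in $n$ queries has error at least $e^{-nR(\eta)-o(n)}$, almost surely at almost every root. A lazy variant of PBA attains the whole curve, and a random shift makes it do so at every root. At almost every root, PBA itself crosses at rate exactly $1/2-p$, and no smaller rate is compatible with the optimal exponent $\ln2-H(p)$. For randomized algorithms with a known budget, the same curve governs the worst-case expected error, over a range of exponents that includes all those PBA can guarantee. We also show that $R$ is the feedback capacity of the binary symmetric channel with a limit on input transitions.

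## 1. Introduction

Noisy bisection is the problem of **locating a point $\theta\in[0,1]$ from unreliable comparisons**. Each query asks on which side of a chosen point $\theta$ lies, and each answer is wrong with probability $p$. The standard method is PBA (Horstein, 1963), which always queries the posterior median.

Exponential convergence was proved for a discretized version by Burnashev & Zigangirov (1974) and for a random root by Waeber et al. (2013). Shayevitz & Feder (2011) showed that the scheme achieves channel capacity. Frazier et al. (2019) obtained almost sure geometric convergence at a fixed root that is never queried. Most recently, Wang et al. (2026) bounded the expected error by $3e^{-cn}$ at every root. Their explanation is dynamical: the queries cross the root at least $\eta n$ times on average (their Proposition 2), and these crossings make the posterior contract. Neither $c$ nor $\eta$ is identified.

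This explanation raises a question about all algorithms: **is the oscillation necessary, and how much accuracy can a given amount of it buy?** Elementary information bounds limit the exponent to $\min\{\ln2-H(p),H(\eta)\}$ at crossing rate $\eta\le1/2$, where $H$ is the binary entropy. For $p=0.1$, they leave open whether about $0.12n$ crossings suffice for the optimal exponent. We show that $0.4n$ are needed.

We know of no earlier solution to this problem. Lipor et al. (2017) use quantile queries to reduce the distance travelled, which is a different cost. In information theory, feedback capacities are known under certain run-length constraints (Sabag et al., 2018; Peled et al., 2017), and under a cost on the current input and the previous *output* (Kourtellaris & Charalambous, 2014). A crossing is a cost on two consecutive *inputs*, neither of which the learner observes.

We prove **a lower bound for all algorithms and construct an algorithm that matches it, at every noise level and every crossing rate**. The lower bound holds at almost every root. This qualification is unavoidable, since an algorithm may simply output a fixed point.

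Section 2 gives the trade-off. Section 3 extends it to expected error and to channel coding, Section 4 evaluates it numerically, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2. Convergence Rate Under Limited Crossings

### 2.1. Setup

Fix a known $p\in(0,1/2)$. Logarithms are natural, and
$$q=1-p,\qquad \delta=q-p,\qquad r=p/q,\qquad \Lambda=\ln(q/p),\qquad C=\ln2-H(p).$$
A query $X_t\in[0,1]$ has label $S_t=+1$ if $X_t\ge\theta$ and $S_t=-1$ otherwise. The response is $Y_t=S_tZ_t$, where the $Z_t$ are independent signs equal to $+1$ with probability $q$. An algorithm chooses its queries and its estimate $\hat\theta_n$ from past responses and an independent random seed. Its **number of crossings** is
$$T_n=\#\{1\le t<n:S_{t+1}\ne S_t\}.$$
For PBA, this differs by at most one from the count $T$ of Wang et al., unless some query equals $\theta$.

We write $\mathbb P_\theta,\mathbb E_\theta$ for a fixed root and $\mathbb P,\mathbb E$ for a uniform root. By Fubini's theorem, a $\mathbb P$-almost sure statement holds $\mathbb P_\theta$-almost surely for almost every $\theta$. Let $f_t$ and $F_t$ be the posterior density and distribution function given $Y^t=(Y_1,\dots,Y_t)$, under the uniform prior.

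**Lazy PBA of width $w\ge0$.** Put
$$b=\frac{r^{w/2}}{1+r^{w/2}},\qquad a=1-b.$$
Start at $X_1=a$. After updating the posterior with $Y_t$, set
$$X_{t+1}=\begin{cases}F_t^{-1}(b),&F_t(X_t)<b,\\ X_t,&b\le F_t(X_t)\le a,\\ F_t^{-1}(a),&F_t(X_t)>a.\end{cases}$$
The estimate is $\hat\theta_n=X_{n+1}$. Width $0$ is ordinary PBA.

*Remark 1 (Origin of the rule).* Between moves, lazy PBA runs a sequential probability ratio test (Wald, 1945). Moving only as far as the edge of a band is familiar from control with proportional transaction costs (Davis & Norman, 1990).

### 2.2. The Exact Trade-off

Given $w$, choose an integer $N\ge1$ with $N-1\le w\le N$, and define
$$\pi=\frac{1-r}{1-r^{N+1}},\qquad \kappa=\pi(b-ar^N),\qquad \tau=\frac{a-b+(N+1)\kappa}{\delta},$$
$$\iota=H\big(\pi(b+ar^N)\big)-bH(\pi)-aH(\pi r^N).$$
Set
$$\eta_w=\kappa/\tau,\qquad R_w=\iota/\tau.\tag{1}$$
Proposition 2 shows that this pair does not depend on the choice of $N$, and that $\eta_w$ decreases continuously from $1/2-p$ to $0$. We define $R:[0,1]\to[0,C]$ by
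$$R(\eta_w)=R_w,\qquad R(0)=0,\qquad R(\eta)=C\ \text{ for }\eta\ge\tfrac12-p.$$
It is continuous and concave, and strictly increasing on $[0,1/2-p]$. Its inverse on that interval is denoted $R^{-1}$.

**Theorem 1** (Lower bound for all algorithms). *For every $\varepsilon>0$ there are $c_1,c_2>0$, depending only on $p$ and $\varepsilon$, such that every algorithm satisfies*
$$\mathbb P\Big(|\hat\theta_n-\theta|\le e^{-n(R(T_n/n)+\varepsilon)}\Big)\le c_1e^{-c_2n}\qquad(n\ge1).$$
*Consequently, for almost every $\theta$, $\mathbb P_\theta$-almost surely,*
$$|\hat\theta_n-\theta|\ge e^{-nR(T_n/n)-o(n)}.$$

**Theorem 2** (Lazy PBA attains the bound). *Fix $w\ge0$. For almost every $\theta$, lazy PBA satisfies, $\mathbb P_\theta$-almost surely,*
$$\frac{T_n}{n}\to\eta_w,\qquad -\frac1n\ln|\hat\theta_n-\theta|\to R(\eta_w).$$
*A randomly shifted version satisfies $T_n\le\eta_wn+o(n)$ and $|\hat\theta_n-\theta|\le e^{-nR(\eta_w)+o(n)}$ almost surely, at every $\theta\in[0,1]$.*

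Taking $w=0$ and using the strict monotonicity of $R$ gives the following.

**Corollary 1.** *At almost every root, almost surely:*

1. *PBA has $T_n/n\to1/2-p$.*
2. *For any given algorithm and $0<c\le C$, the bound $|\hat\theta_n-\theta|\le e^{-cn+o(n)}$ forces $\liminf T_n/n\ge R^{-1}(c)>0$. For $c=C$, it forces $\liminf T_n/n\ge1/2-p$.*

Thus the constant in Proposition 2 of Wang et al. cannot exceed $1/2-p$. Moreover, PBA crosses at the smallest rate that its speed of convergence allows.

Both ends of the curve have simple forms:
$$R(\eta)=H(2pq+\delta\eta)-H(p)\qquad\text{for }\ \frac{\sqrt p}{\sqrt p+\sqrt q}-p\le\eta\le\frac12-p,\tag{2}$$
$$R(\eta)=\eta\ln\frac{e\gamma}{\eta}+o(\eta)\quad\text{as }\eta\to0,\qquad\text{where }\gamma=\delta e^{-H(r)/(1-r)}.\tag{3}$$
The noiseless counting bound is $H(\eta)=\eta\ln(e/\eta)+o(\eta)$. To the order shown in (3), noise therefore has the same effect as reducing the query budget from $n$ to $\gamma n$.

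**Key Challenges and Contributions.** Crossings are hidden from the learner, whereas accuracy is limited by the information in the visible responses. We connect the two through a walk that is driven by the responses and confined to an interval. When labels rarely change, this walk must often push against the ends of the interval, which makes the responses predictable. We compute exactly how much pushing one crossing can prevent.

### 2.3. Analysis of the Response Walk

For $w\ge0$, let $u_0^w=w/2$, and let $u_t^w$ be the point of $[-w/2,w/2]$ nearest to $u_{t-1}^w+Y_t$. The **overflow** of this walk is
$$K_n^w=\sum_{t=1}^n|u_{t-1}^w+Y_t-u_t^w|.$$
These quantities are defined for every algorithm. Overflow is closely related to truncated variation, studied for diffusions by Łochowski & Miłoś (2013).

For lazy PBA, Bayes' rule adds $\Lambda Y_t$ to the log-odds of $\{\theta\le X_t\}$, and $\ln(a/b)=\Lambda w/2$. Hence $F_t(X_{t+1})$ has log-odds $\Lambda u_t^w$. Put $G(u)=\ln\cosh(\Lambda u/2)$. Since a label $s$ produces response $y$ with probability $\sqrt{pq}\,e^{\Lambda sy/2}$, the responses of lazy PBA have, under $\mathbb P$, the law
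$$Q_w(Y^n)=\prod_{t=1}^n\sqrt{pq}\,\exp\{G(u_{t-1}^w+Y_t)-G(u_{t-1}^w)\}.\tag{4}$$
Every factor lies in $[p,q]$.

For an arbitrary algorithm, let $P_\theta(Y^n)$ be the likelihood given the root and the seed, and define
$$\ell_n^w=\ln\frac{P_\theta(Y^n)}{Q_w(Y^n)}.$$
Comparison with a finite-state output law is the duality method for feedback capacity; see Huleihel et al. (2025).

For integers $k\ge0$, put
$$A_k=\delta\,\frac{1+r^{k+1}}{1-r^{k+1}},\qquad B_k=\frac{(k+1)A_k-1}{\delta}.$$
With $N$ as above, put
$$\alpha=G(w/2+1)-G(w/2),\qquad \beta=G(N-w/2)-G(w/2).$$
Since $w/2\le N-w/2\le w/2+1$, we have $0\le\beta\le\alpha$. Finally, define the affine function
$$L_w(\eta)=\frac{\delta\Lambda}{2}-(\alpha-\beta)(A_N-B_N\eta)-\beta(A_{N-1}-B_{N-1}\eta).$$
At a positive integer $w$, both choices of $N$ give the same function. Also $L_0\equiv\delta\Lambda/2-G(1)=C$.

**Proposition 1.** *For every $w\ge0$, every algorithm and every root,*
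$$\ell_n^w\le nL_w(T_n/n)+M_n+O(1),$$
*where $M$ is a martingale with $M_0=0$ and bounded increments. All bounds depend only on $p$ and $w$. For lazy PBA of width $w$, equality holds up to $O(1)$. The slope of $L_w$ is positive for $w>0$.*

**Proposition 2.** *Lazy PBA of width $w$ satisfies, $\mathbb P$-almost surely,*
$$T_n/n\to\eta_w,\qquad n^{-1}\ln f_n(\theta)\to R_w=L_w(\eta_w),\qquad n^{-1}\sum_{t\le n}Y_t\to0.$$
*The function $R$ is well defined, has the properties stated in Section 2.2, including (2) and (3), and equals $\inf_{w\ge0}L_w$.*

**Implications.** Each width gives a line that bounds the information any algorithm gathers in terms of its crossings. Lazy PBA of that width operates on the line, so the lower envelope of the lines is attained.

**Proof of Proposition 1.**

**Step 1: Express $Q_w$ through integer widths.** Consider an automaton with states $(\sigma,j)\in\{\pm1\}\times\{0,\dots,N-1\}$, started at $(+1,0)$. On response $y$, it computes $j'=j-\sigma y$.

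- If $j'=-1$, it records a *repeat* and moves to $(\sigma,0)$.
- If $j'=N$, it records a *reversal* and moves to $(-\sigma,0)$.
- Otherwise it moves to $(\sigma,j')$.

By induction, simultaneously for all $v\in[N-1,N]$,
$$u_t^v=\sigma_t(v/2-j_t).\tag{5}$$
Indeed, the position before clipping is $\sigma(v/2-j')$. It overflows by $1$ at a repeat, by $N-v$ at a reversal, and not at all otherwise.

Let $U_n$ and $V_n$ count repeats and reversals. Then $K_n^N=U_n$ and $K_n^{N-1}=U_n+V_n$. At width $w$, clipping lowers $G$ by $\alpha$ at a repeat and by $\beta$ at a reversal. Telescoping (4) gives
$$\ln Q_w(Y^n)=\tfrac n2\ln(pq)+\alpha U_n+\beta V_n+O(1).$$
Since $\ln P_\theta(Y^n)=\frac n2\ln(pq)+\frac\Lambda2\sum_{t\le n} Z_t$, we obtain
$$\ell_n^w=\frac\Lambda2\sum_{t\le n}Z_t-(\alpha-\beta)K_n^N-\beta K_n^{N-1}+O(1).\tag{6}$$

**Step 2: Bound the overflow from below.** Fix an integer $k\ge0$ and write $u_t=u_t^k$. Define
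$$d_i=\frac{1+r^{k+1}-2r^i}{1-r^{k+1}}\quad(0\le i\le k+1),\qquad \phi(u)=\sum_{i=1}^{u+k/2}d_i.$$
Direct calculation gives
$$d_0=-1,\qquad d_{k+1}=1,\qquad qd_{i+1}-pd_i=A_k,\qquad \sum_{i=1}^kd_i=B_k.$$

Let $i=S_tu_{t-1}+k/2\in\{0,\dots,k\}$. The quantity
$$D_t=K_t^k-K_{t-1}^k+\phi(S_tu_t)-\phi(S_tu_{t-1})$$
equals $d_{i+1}$ if $Z_t=1$ and $-d_i$ if $Z_t=-1$. This includes the clipped steps, because $d_{k+1}=-d_0=1$. The index $i$ is determined by the root, the seed and $Z_1,\dots,Z_{t-1}$. Hence $M_n^{(k)}=\sum_{t\le n}(D_t-A_k)$ is a martingale with bounded increments.

Put $\psi(u)=\phi(u)-\phi(-u)$. In the sum of the $D_t$, the $\phi$ terms cancel except at crossings and at the two ends. Therefore
$$K_n^k=A_kn+M_n^{(k)}-\sum_{t<n:\,S_{t+1}\ne S_t}\psi(S_tu_t)+O(1).\tag{7}$$
The successive increments of $\psi$ are
$$d_i+d_{k+1-i}=\frac{2(1-r^i)(1-r^{k+1-i})}{1-r^{k+1}}>0\qquad(1\le i\le k).$$
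Thus $\psi\le\psi(k/2)=B_k$. Since $\psi$ is odd, $B_k>0$ for $k\ge1$, while $B_0=0$. It follows that
$$K_n^k\ge A_kn-B_kT_n+M_n^{(k)}-O(1).\tag{8}$$

Substitute (8) into (6) for $k=N$ and $k=N-1$. Both weights are nonnegative, and $\sum_{t\le n}(Z_t-\delta)$ is a martingale, so the stated inequality follows. For $w>0$, choosing $N=\lceil w\rceil$ gives $\alpha>\beta$, so $L_w$ has positive slope.

**Step 3: Equality for lazy PBA.** If $S_t=+1$ and $S_{t+1}=-1$, then the query moved left. This happens only when the walk of width $w$ overflows at its upper end, which leaves the automaton in state $(+1,0)$. Symmetrically, the opposite crossing occurs only in state $(-1,0)$.

By (5), every crossing therefore has $S_tu_t^k=k/2$ for both $k=N-1$ and $k=N$. For these $k$, each summand in (7) equals $B_k$, and (8) is an equality up to $O(1)$. ∎

**Proof of Proposition 2.**

**Step 1: The limits exist.** Under $\mathbb P$, the responses have law $Q_w$, so the automaton is a finite irreducible Markov chain. Its transition rule is invariant under $(\sigma,y)\mapsto(-\sigma,-y)$. By the ergodic theorem, $n^{-1}\sum_{t\le n} Y_t\to0$ and $U_n/n$ converges to a constant, almost surely.

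The equality case of (8) reads
$$U_n=A_Nn-B_NT_n+M_n^{(N)}+O(1).$$
Martingales with bounded increments are almost surely $o(n)$, and $B_N>0$. So $T_n/n$ converges almost surely to a constant $\bar\eta$. For lazy PBA we have $\ln f_n(\theta)=\ell_n^w$, and Proposition 1 gives $n^{-1}\ln f_n(\theta)\to L_w(\bar\eta)$. Both normalized sequences are bounded, so we can identify their limits by taking expectations.

**Step 2: Compute the limits.** Split time into cycles, each ending with a repeat or a reversal. The paths of $j$ in successive cycles are independent and identically distributed. The query is constant within a cycle. At the start of a cycle, its label equals $\sigma$ with posterior probability $a$.

Given the label, $j$ is a simple random walk started at $0$ and stopped at $-1$ or $N$. The gambler's ruin formula and Wald's identity give:

| Label | Probability | Chance of reversal | Mean cycle length |
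|---|---|---|---|
| $\sigma$ | $a$ | $\pi r^N$ | $(1-(N+1)\pi r^N)/\delta$ |
| $-\sigma$ | $b$ | $\pi$ | $((N+1)\pi-1)/\delta$ |

The mean length of a cycle is thus $\tau$.

Given $Y^t$, the probability that $S_{t+1}\ne S_t$ is $|F_t(X_t)-F_t(X_{t+1})|$. This vanishes inside a cycle. At the end of a cycle, it is the posterior probability of the favored label minus $a$. The favored label is $\sigma$ after a repeat and $-\sigma$ after a reversal. The mean number of crossings per cycle is therefore
$$a(1-\pi r^N)+b\pi-a=\kappa.$$
The renewal–reward theorem gives $\bar\eta=\kappa/\tau=\eta_w$.

Next, $\mathbb E\ln f_n(\theta)$ is the mutual information $I(\theta;Y^n)$. By the chain rule, it equals
$$\sum_{t\le n}I(S_t;Y_t\mid Y^{t-1})=\sum_{t\le n}\mathbb E\big[H(F_{t-1}(X_t))-H(F_t(X_t))\big].$$
The entropy differences telescope within a cycle, and the final posterior of the label depends only on how the cycle ends. Their mean total per cycle is therefore the mutual information between the label and the type of ending. By the table, this is $\iota$. Hence $L_w(\eta_w)=\iota/\tau=R_w$.

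**Step 3: The shape of the curve.** At a positive integer $w$, the two choices of $N$ describe the same algorithm, so they give the same limits. Consequently $(\eta_w,R_w)$ is continuous in $w$. On each interval $[N-1,N]$,
$$\delta/\eta_w=N+1+(a-b)/\kappa$$
is strictly increasing, because $a-b$ increases and $\kappa>0$ decreases. It equals $2$ at $w=0$ and tends to infinity with $w$. Thus $\eta_w$ decreases from $\delta/2=1/2-p$ to $0$.

For $w\le1$, taking $N=1$ gives $\pi=q$, $\kappa=b-p$ and $\tau=1$. This yields (2), and in particular $R_0=C$. So $R$ is well defined.

As $w\to\infty$, we have $b\to0$, $r^N\le(b/a)^2$ and $N=O(\ln(1/b))$. Hence $\kappa\sim(1-r)b$, $\tau\to1/\delta$, and
$$\iota=\kappa\ln(e/\kappa)-bH(r)+o(b).$$
Since $R_w/\eta_w=\iota/\kappa$, this proves (3). It also shows that $R$ is continuous at $0$.

Now run lazy PBA of width $w$, and let $v\ge0$. Nonnegativity of relative entropy and Proposition 1 give
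$$\mathbb E\ell_n^w\le\mathbb E\ell_n^v\le nL_v(\mathbb ET_n/n)+O(1).$$
Hence $R(\eta_w)\le L_v(\eta_w)$, with equality at $v=w$. So $R=\inf_vL_v$ on $(0,\delta/2]$. The identity extends to $[\delta/2,1]$, since all slopes are nonnegative and $L_0\equiv C$. It extends to $0$, since $0\le L_v(0)\le R_v$ and $R_v\to0$.

In particular, $R$ is concave and nondecreasing. If $w>0$ and $\eta<\eta_w$, then $R(\eta)\le L_w(\eta)<R(\eta_w)$. This proves strict monotonicity on $[0,\delta/2]$. ∎

## 3. Extension to Expected Error and Channel Coding

**Expected error.** Wang et al. measure accuracy by $\sup_\theta\mathbb E_\theta|\hat\theta_n-\theta|$, which is sensitive to rare bad runs. Define
$$m(s)=\frac{(2p)^s+(2q)^s}{2},\qquad c_0=-\ln\min_{0\le s\le1}m(s).$$
This is the Chernoff information between Bernoulli$(p)$ and Bernoulli$(1/2)$, and $0<c_0<C$.

**Theorem 3.** *Let $c>0$, and allow randomized algorithms that know the budget $n$.*

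1. *If $\sup_\theta\mathbb E_\theta|\hat\theta_n-\theta|\le e^{-cn+o(n)}$, then $c\le C$ and $\sup_\theta\mathbb E_\theta T_n\ge R^{-1}(c)\,n-o(n)$.*
2. *If $c\le c_0$, this error bound is attainable with $\sup_\theta\mathbb E_\theta T_n\le R^{-1}(c)\,n+o(n)$.*

The algorithm in part 2 runs lazy PBA and switches to median queries if the posterior concentrates too slowly. The switch controls the bad runs, and it is too rare to affect the expected crossing rate.

*Remark 2 (The range covers PBA).* The exponent in Theorem 1 of Wang et al. cannot exceed $c_0$. To see this, run PBA at $\theta=0$. Let $W_t=\ln(2q)$ if $Z_t=1$ and $W_t=\ln(2p)$ otherwise. As long as all partial sums of the $W_t$ are nonpositive, $F_t(1/2)=\frac12\exp\sum_{i\le t}W_i$, and so $X_{t+1}\ge1/2$.

A sequence with nonpositive total has a cyclic shift whose partial sums are all nonpositive. By Cramér's theorem and the identity $\mathbb Ee^{-sW_1}=m(1-s)$,
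$$\mathbb E_0|\hat\theta_n|\ge\frac1{2n}\,\mathbb P\Big(\sum_{t\le n}W_t\le0\Big)=e^{-c_0n-o(n)}.$$

**Channel coding.** Regard $S_t$ as the input to a binary symmetric channel with noiseless feedback. Then $T_n$ counts input transitions.

**Corollary 2.** *For $0<\eta\le1$, the feedback capacity under average error probability is $R(\eta)$ nats per use, under either of the constraints $T_n\le\eta n$ and $\mathbb ET_n\le\eta n$.*

## 4. Numerical Illustration

The following values are evaluations of (1) at $p=0.1$.

| Width $w$ | Band $[b,a]$ | Crossings per query | Optimal exponent |
|---|---|---|---|
| 0 (PBA) | $\{1/2\}$ | 0.400 | 0.368 |
| 1 | $[1/4,\,3/4]$ | 0.150 | 0.286 |
| 2 | $[1/10,\,9/10]$ | 0.061 | 0.180 |
| 3 | $[1/28,\,27/28]$ | 0.023 | 0.094 |

For comparison, stopping PBA early so that it makes $0.15n$ crossings gives exponent $0.138$, less than half the optimum.

Here $c_0\approx0.112$ and $R^{-1}(c_0)\approx0.030$. Any worst-case expected-error exponent that PBA guarantees can therefore be obtained with about $0.03n$ crossings, whereas PBA makes about $0.4n$.

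## 5. Conclusion and Further Remarks

At almost every root, the linear oscillation that Wang et al. found in PBA is required of every exponentially convergent algorithm, and $R$ gives the exact amount.

We leave two questions open. For expected-error exponents above $c_0$, we prove only the lower bound on crossings. For deterministic PBA and lazy PBA, our limits hold outside a null set of roots, and we do not describe the behavior on that set.

## A. Deferred Proofs

### A.1. Proof of Theorem 1

We begin with a standard change of measure, as in Polyanskiy et al. (2010). Condition on the seed. For every $w\ge0$, real $h$ and $z>0$,
$$\mathbb P\big(\ell_n^w\le h,\ |\hat\theta_n-\theta|\le z\big)\le e^h\sum_{y^n}Q_w(y^n)\int_0^1\mathbf 1\{|\hat\theta_n(y^n)-x|\le z\}\,dx\le2ze^h.$$
Since $|\ell_n^w|\le n\Lambda$, we can sum over the possible values $h=\lceil\ell_n^w\rceil$, taking $z=e^{1-h-\varepsilon n/3}$. This gives
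$$\mathbb P\big(|\hat\theta_n-\theta|\le e^{-\ell_n^w-\varepsilon n/3}\big)\le(4n\Lambda+4)\,e^{1-\varepsilon n/3}.\tag{9}$$

The function $R=\inf_wL_w$ is continuous on $[0,1]$. By compactness, there is a finite set $\mathcal W$ of widths with $\min_{w\in\mathcal W}L_w\le R+\varepsilon/3$ on $[0,1]$. By Proposition 1 and the Azuma–Hoeffding inequality,
$$\min_{w\in\mathcal W}\ell_n^w\le nR(T_n/n)+2\varepsilon n/3$$
except with exponentially small probability, uniformly over algorithms.

When this bound holds, the event in the theorem implies the event in (9) for some $w\in\mathcal W$. A union bound proves the first claim. The Borel–Cantelli lemma, applied for each rational $\varepsilon>0$, proves the second. ∎

### A.2. Proof of Theorem 2

Proposition 2 gives the crossing rate and the growth of $f_n(\theta)$. We must turn a large density at the root into a small error. We first prove a crude contraction, in the spirit of Waeber et al. (2013), and then apply it over only $O(\ln n)$ rounds.

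**Step 1: Contraction.** Fix $x\in(0,1)$ and put $g_t(x)=\sqrt{F_t(x)(1-F_t(x))}$. Given $Y^{t-1}$, let $\mu$ and $\mu'$ be the laws of $Y_t$ conditional on $\theta\le x$ and on $\theta>x$. Bayes' rule gives
$$\mathbb E[g_t(x)\mid Y^{t-1}]=g_{t-1}(x)\sum_y\sqrt{\mu(y)\mu'(y)}.$$

Suppose $x\le X_t$. Then $\theta\le x$ forces $S_t=+1$, whereas given $\theta>x$ we have $S_t=-1$ with probability at least $1-F_{t-1}(X_t)\ge b$. So $\mu$ and $\mu'$ have total variation distance at least $b\delta$. The case $x>X_t$ is symmetric. The sum above is therefore at most $\rho:=\sqrt{1-b^2\delta^2}<1$.

Given $Y^n$, a point $x<X_{n+1}$ lies between $\theta$ and $X_{n+1}$ with probability $F_n(x)$. Since $1-F_n(x)\ge b$, this is at most $g_n(x)/\sqrt b$. The same bound holds for $x>X_{n+1}$. For $t\le n$, conditioning on $Y^t$ and integrating against $dF_t(x)$ gives
$$\mathbb E|F_t(X_{n+1})-F_t(\theta)|\le\rho^{\,n-t}/\sqrt b.\tag{10}$$

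**Step 2: The exact exponent.** For large $n$, take $t=n-\lceil5\ln n/\ln(1/\rho)\rceil$. By (10) and Markov's inequality,
$$|F_t(X_{n+1})-F_t(\theta)|\le n^{-3}$$
except with probability $O(n^{-2})$. Given $Y^t$, the variable $F_t(\theta)$ is uniform. Hence
$$\min_{i\le t}|F_t(X_i)-F_t(\theta)|>n^{-3}$$
except with probability at most $2n^{-2}$.

Almost surely, both statements hold for all large $n$. Then none of $X_1,\dots,X_t$ lies between $\theta$ and $X_{n+1}$, so $f_t$ is constant on that interval. It follows that
$$|X_{n+1}-\theta|\le1/f_t(\theta)=e^{-nR_w+o(n)}.$$
Theorem 1 and the continuity of $R$ supply the matching lower bound.

**Step 3: Every root.** Draw $\xi$ uniformly from $[0,1]$, and run the algorithm on the virtual root $\theta'=(\theta+\xi)/2$. Frazier et al. (2019) suggest a similar randomization to avoid querying the root.

A virtual query $x'$ is answered by querying $x=2x'-\xi$. If $x\notin[0,1]$, its label is known. In that case we simulate the noisy response, repeat the previous real query (or query $0$ in the first round), and discard the real response. We output the point of $[0,1]$ nearest to $2\hat\theta'_n-\xi$.

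The real run has at most one more crossing than the virtual run, and at most twice its error. For every fixed $\theta$, the density of $\theta'$ is at most $2$. Thus
$$\mathbb P_\theta(\text{virtual run}\in\mathcal A)\le2\,\mathbb P(\mathcal A)\qquad\text{for every event }\mathcal A.\tag{11}$$
The almost sure bounds therefore transfer to every root. This construction and (11) apply to any algorithm. ∎

### A.3. Proof of Theorem 3

**Part 1.** Fix $0<\varepsilon<c/2$. By Markov's inequality, $|\hat\theta_n-\theta|\le e^{-(c-\varepsilon)n}$ with $\mathbb P$-probability tending to one. By Theorem 1, $R(T_n/n)\ge c-2\varepsilon$ with probability tending to one. Hence $c-2\varepsilon\le C$ and $\liminf\mathbb ET_n/n\ge R^{-1}(c-2\varepsilon)$. Let $\varepsilon\to0$ and use $\sup_\theta\mathbb E_\theta T_n\ge\mathbb ET_n$.

**Part 2.** The function $\ln m$ is strictly convex and vanishes at $0$ and $1$, with slopes $-G(1)$ and $C$ there. Let $s\in(0,1)$ be its minimizer. The two tangent lines give
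$$c_0\le sG(1),\qquad c_0\le(1-s)C<C.\tag{12}$$
Choose $w$ with $R_w=c$, and define
$$\Phi_t=\int_0^1\min\{F_t(x),1-F_t(x)\}^s\,dx.$$
This potential has three properties.

1. The posterior expected error of the median is $\int\min\{F_t,1-F_t\}\,dx\le\Phi_t$.
2. Any query gives $\Phi_{t+1}\le e^\Lambda\Phi_t$, because $f_{t+1}\le e^\Lambda f_t$.
3. A median query gives $\mathbb E[\Phi_{t+1}\mid Y^t]\le e^{-c_0}\Phi_t$. Indeed, at each $x$ the smaller tail is multiplied by $2p$ or $2q$, with equal probabilities.

**Step 1: Lazy PBA has $\Phi_t\le e^{-ct+o(t)}$, $\mathbb P$-almost surely.** By Theorem 2,
$$\Delta_k:=\sup_{i>k}|X_i-\theta|\le e^{-ck+o(k)}.$$
By Proposition 2 and the law of large numbers,
$$J_t:=\ln Q_w(Y^t)-\tfrac t2\ln(pq)=\tfrac\Lambda2\sum_{i\le t}Z_i-\ell_t^w=\big(\tfrac{\delta\Lambda}2-c\big)t+o(t).$$
The coefficient of $t$ is at least $\delta\Lambda/2-C=G(1)$.

If $x<\theta-\Delta_k$, every query after round $k$ lies to the right of $x$. Since $\sum_{i\le t}Y_i=o(t)$, we obtain, uniformly in such $x$ and in $0\le k\le t$,
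$$F_t(x)=F_k(x)\exp\Big\{\tfrac\Lambda2\sum_{k<i\le t}Y_i-(J_t-J_k)\Big\}\le e^{-G(1)(t-k)+o(t)}.$$
The same bound holds for $1-F_t(x)$ when $x>\theta+\Delta_k$.

Set $\Delta_{-1}=1$. Split the integral defining $\Phi_t$ into the region $|x-\theta|\le\Delta_t$ and the shells $\Delta_k<|x-\theta|\le\Delta_{k-1}$. This gives
$$\Phi_t\le2\Delta_t+2\sum_{k=0}^t\Delta_{k-1}e^{-sG(1)(t-k)+o(t)}\le e^{-ct+o(t)},$$
since $sG(1)\ge c_0\ge c$ by (12).

**Step 2: The algorithm.** By Step 1, there is a deterministic sequence $\varepsilon_n\downarrow0$ such that, with probability tending to one, lazy PBA satisfies
$$\Phi_t\le e^{\varepsilon_nn-ct}\qquad\text{for all }t\le n.\tag{13}$$
Run lazy PBA until the first time $\nu$ at which this inequality fails, and use median queries afterwards. After $n$ rounds, output the posterior median.

If there is no failure, then $\Phi_n\le e^{\varepsilon_nn-cn}$. Otherwise $1\le\nu\le n$, and property 2 gives $\Phi_\nu\le e^{\Lambda+c+\varepsilon_nn-c\nu}$. By property 3, each remaining round contracts the expected potential by $e^{-c_0}\le e^{-c}$. Property 1 now yields
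$$\mathbb E|\hat\theta_n-\theta|\le\mathbb E\Phi_n\le e^{\Lambda+c+\varepsilon_nn-cn}.$$
Because (13) holds with probability tending to one, $T_n/n\to\eta_w=R^{-1}(c)$ in $\mathbb P$-probability.

Finally, apply the random shift of Appendix A.2. By (11), the expected error at every root is at most four times the bound above. For each $\varepsilon>0$, the expected number of crossings at every root is at most
$$1+(\eta_w+\varepsilon)n+2n\,\mathbb P\big(T_n>(\eta_w+\varepsilon)n\big),$$
where $T_n$ refers to the unshifted algorithm. The last term is $o(n)$ and $\varepsilon$ is arbitrary, which proves part 2. ∎

### A.4. Proof of Corollary 2

The inequality in Proposition 1 uses only that $S_t$ is determined before $Z_t$ is drawn. It therefore holds for any feedback code, with a uniform message $\mathsf m$ in place of $\theta$. If $\mathbb ET_n\le\eta n$, then for each $w$,
$$I(\mathsf m;Y^n)\le\mathbb E\ell_n^w\le nL_w(\eta)+O(1).$$
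Fano's inequality bounds every achievable rate by $\inf_wL_w(\eta)=R(\eta)$.

Conversely, let $0<c<R(\eta)$. By continuity, there is a $w$ with $\eta_w<\eta$ and $R_w>c$. Take $\mathsf M=\lceil e^{cn}\rceil$ messages, and represent $\mathsf m\in\{1,\dots,\mathsf M\}$ by $\theta=(\mathsf m-\xi)/\mathsf M$, where $\xi$ is uniform on $[0,1]$ and known to both parties. Then $\theta$ is uniform.

The encoder sends the labels of lazy PBA, which it can compute from the feedback. The decoder chooses the message point nearest to $X_{n+1}$. By Theorem 2, with probability tending to one, decoding is correct and $T_n\le\eta n$. For each $n$, some fixed value of $\xi$ does at least as well as the average.

To enforce the hard constraint, the encoder repeats its previous input whenever another transition would exceed the budget. This changes only runs that were already counted as failures. ∎
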